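# Exact Synthesis of Probabilities with Series-Parallel Circuits: a Proof of Skhirtladze's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent random switches, wired in series and in parallel, turn a few source probabilities into many others. The probability 1/2 yields every finite binary fraction, and 1/3 and 2/3 yield every finite ternary fraction. A conjecture going back to Skhirtladze's work in the 1960s states that, for a prime $p\ge5$, no finite set of base-$p$ fractions yields all of them. We prove this conjecture. We replace the search over circuits by a decision process whose states reveal their own depth. A sieve then shows that this process has dead ends at every large depth $n$. Their number is $p^n n^{-2+o(1)}$.

**Key-words:** Stochastic Switching Circuits, Finite Generation, Sieve Methods

## 1 Introduction

Randomized computation needs random bits with prescribed biases, while a physical source offers only a few. A classical remedy is to combine independent switches. Two switches that conduct with probabilities $x$ and $y$ conduct with probability $xy$ in series, and $1-(1-x)(1-y)$ in parallel.

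Both operations preserve the set of finite base-$b$ fractions. It is thus natural to ask whether finitely many such fractions generate all the others. The answer is positive when $b$ is a power of 2 or 3 [1], and when $b$ has two distinct prime factors [2]. What remains is the case of a prime $p\ge5$, for which Skhirtladze conjectured a negative answer. A proof has to defeat every finite set of switches and circuits of every size.

Our starting point is an observation on prime denominators from another field. Kohler, Akrour and Preux [8] learn classification trees with a process whose states are bounds on feature values. They show that these bounds carry all that is needed about the past, so that a search over trees becomes a fully observable problem. In particular, when intervals are cut at fractions with a prime denominator, the width of an interval reveals how many cuts produced it [8, Proposition 1]. Such a width is the conduction probability of a series circuit.

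In this work we use the same property of prime denominators in a decision process for series-parallel circuits, and prove the conjecture by finding states in which no action is available. Sections 2 and 3 review earlier work and fix notation. Then:

**Section 4**: we examine small dead ends and give an arithmetic test for them.

**Section 5**: we prove that dead ends exist at every large depth, and count them.

**Section 6**: we deduce which bases admit a finite set of switches.

Proofs are collected in Appendix A.

## 2 Circuits for Exact Probabilities

The history in this section is recalled from memory. No proof below depends on it.

### 2.1 Finite Generation

Skhirtladze [1] treated bases 2 and 3, and Kolpakov [2] treated bases with several prime factors. Qian, Riedel, Zhou and Bruck [3] showed that 0.4 and 0.5 generate all decimal fractions with AND gates and inverters. See [4] for a survey.

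The constructions for several primes cancel a prime between a numerator and a denominator. This cannot happen in a prime base.

### 2.2 Uniform Switch Sets

Wilhelm and Bruck [5] studied the switch set $\{1/b,\dots,(b-1)/b\}$. Zhou, Loh and Bruck [6] proved that it generates all base-$b$ fractions when $b$ is a multiple of 2 or 3, and that it does not when $b$ is a prime larger than 3. The latter result, which also uses the absence of cancellation, is the closest to ours.

It concerns one particular set, however. It leaves open whether finitely many extra switches would repair the failure.

### 2.3 Other Gates

Trifonova [7] proved that base-5 fractions are not finitely generated under the majority gate. This does not cover series and parallel connections. To our knowledge, the conjecture was not known for any prime.

## 3 Preliminaries

### 3.1 Synthesis Tasks

For an integer $b\ge2$, let
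$$\Gamma_b=\{a/b^n : a,n\in\mathbb N,\ 0<a<b^n\}.$$
For $G\subseteq\Gamma_b$, let $\langle G\rangle$ be the closure of $G$ under $(x,y)\mapsto xy$ and $(x,y)\mapsto1-(1-x)(1-y)$. We call $\Gamma_b$ *finitely generated* if $\langle G\rangle=\Gamma_b$ for some finite $G\subseteq\Gamma_b$.

The letters $p,q,r,\ell$ denote primes, and $\log$ is the natural logarithm.

### 3.2 The Synthesis Process

Fix a prime $p$. A circuit can be built from the top down by the following process.

**State space.** A state is a target $x\in\Gamma_p$. If $x=a/p^n$ with $p\nmid a$, its *depth* is $n$.

**Action space.** A series action in $x$ is a pair $(u,v)\in\Gamma_p^2$ with $x=uv$. A parallel action is a pair with $1-x=(1-u)(1-v)$.

**Transition function.** An action replaces $x$ by the two targets $u$ and $v$.

**Objective.** Every branch must end in $G$. This is achievable exactly when $x\in\langle G\rangle$.

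We call $x$ a *product* if it has a series action, and an *atom* if it has no action. Thus $x$ is an atom when neither $x$ nor $1-x$ is a product. Atoms are the dead ends of the process.

**Proposition 1.** *For every action $(u,v)$ in $x$, the depth of $x$ is the sum of the depths of $u$ and $v$. Moreover, $\langle G\rangle=\Gamma_p$ if and only if $G$ contains every atom.*

The conjecture is therefore a statement about single states: for $p\ge5$, infinitely many of them are atoms.

## 4 Dead Ends of Simple Synthesis Tasks

### 4.1 Examples in Base 5

The state $31/125$ is an atom. Indeed $125-31=2\cdot47$, and neither 31 nor 47 divides the numerator of a state of depth at most 2. The states $7/25$ and $127/625$ are atoms too.

This suggests solving $p^n=\ell+2r$ in primes of suitable sizes, which is a binary Goldbach problem. Allowing two prime factors in place of $r$, as in Chen's theorem [9], is not enough. For instance, 883 is prime and $5^5=883+2\cdot19\cdot59$, but
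$$1-\frac{883}{3125}=\frac{19}{25}\cdot\frac{118}{125}.$$
We need to control where the divisors lie relative to the powers of $p$.

### 4.2 Phases of Divisors

From now on $p\ge5$, $n\ge3$ and $N=p^n$. The *phase* of a positive integer $d$ is
$$t(d)=\log_p d \bmod 1\ \in\ \mathbb T=\mathbb R/\mathbb Z .$$
For $0\le\eta<1$, define $w$ by $p^{-w}=1-(1+\eta)/p$. Put $\lambda=\log_p2$ and
$$I=\Big(\frac Np,\ (1+\eta)\frac Np\Big),\qquad B=(-w,0)\cup(-w-\lambda,-\lambda)\subset\mathbb T .$$

**Proposition 2.** *Let $\ell\in I$ be a prime such that $m=(N-\ell)/2$ is odd. If $\ell/N$ is not an atom, then $m=dd'$ with $d,d'>1$ and $t(d),t(d')\in B$.*

## 5 Atoms at Every Large Depth

Let $A_p(n)$ be the number of atoms of depth $n$. Our main result is the following.

**Theorem 1.** *For every prime $p\ge5$ there is $c_p>0$ such that $A_p(n)\ge c_p\,p^n/n^2$ for all sufficiently large $n$.*

We use Chen's switching principle [9], with the cut-offs $N^{1/8}$ and $N^{1/3}$ of the presentation in [10, Chapter 10]. The new ingredient is that primes are discarded according to their phases.

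### 5.1 A Sieve on Phases

For a finite multiset $\mathcal C$ of positive integers, let $S(\mathcal C,y)$ count its elements with no prime factor below $y$. Put $z=N^{1/8}$, $\alpha(d)=\log d/\log N$, and
$$\mathcal A=\{(N-\ell)/2:\ell\in I\text{ prime}\},\qquad \mathcal A_q=\{m\in\mathcal A:q\mid m\}.$$

For $k\ge2$, write $\alpha_k=1-\alpha_1-\dots-\alpha_{k-1}$ and
$$R_k=\{(\alpha_1,\dots,\alpha_{k-1}):\tfrac18\le\alpha_1\le\dots\le\alpha_{k-1}\le\alpha_k\}.$$
Let $\mathcal D$ be the set of integers $e=q_1\cdots q_{k-1}$, with $2\le k\le7$ and $(\alpha(q_1),\dots,\alpha(q_{k-1}))\in R_k$, such that:

- **(a)** $t(q_i)\notin B$ whenever $q_i<N^{1/3}$;
- **(b)** some divisor of $e$ larger than 1 has its phase in $B$.

Every $e\in\mathcal D$ is at most $N^{7/8}$. Let $\mathcal B$ be the multiset of the numbers $N-2er$ that lie in $I$, where $e\in\mathcal D$ and $r$ is prime.

**Proposition 3.** *For large $n$ we have $A_p(n)\ge S_0-S_1-S_2$, where*
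$$S_0=S(\mathcal A,z),\qquad S_1=\sum_{\substack{z\le q<N^{1/3}\\ t(q)\in B}}S(\mathcal A_q,z),\qquad S_2=S(\mathcal B,N^{1/4}).$$

### 5.2 Estimating the Three Terms

For independent uniform $t_1,t_2\in\mathbb T$, let
$$\beta=\Pr(t_1\in B),\qquad \kappa=\Pr(t_1\notin B,\ t_2\notin B,\ t_1+t_2\in B).$$
Let
$$M_k=\int_{R_k}\frac{d\alpha_1\cdots d\alpha_{k-1}}{\alpha_1\cdots\alpha_k},\qquad M_{\ge4}=\sum_{k\ge4}M_k,$$
and let $M_3'$ be the part of $M_3$ where $\alpha_2\ge1/3$. By Mertens' theorem there is $C>0$ such that
$$\prod_{q<y,\ q\nmid 2p}\Big(1-\frac1{q-1}\Big)\sim\frac{C\exp(-\gamma)}{\log y},\tag{1}$$
where $\gamma$ is Euler's constant. Our unit of count is $U=2C|I|/\log^2N$.

**Proposition 4.** *Fix $p\ge5$ and $0<\eta<1$. As $n\to\infty$,*
$$S_0\ge(\log3-o(1))U,\qquad S_1\le(\beta\log6+o(1))U,\qquad S_2\le(\mu+o(1))U,$$
*where*
$$\mu=\beta\log2+\kappa M_3+\beta(1-\beta)M_3'+(1-\beta)^3M_{\ge4}+\frac{\beta(1-\beta)^2}{72}.$$

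**Proposition 5.** *For every prime $p\ge5$ and all sufficiently small $\eta>0$, we have $\beta\log6+\mu<1.094$.*

Since $\log3>1.098$, Propositions 3 to 5 give $A_p(n)\ge0.004\,U$ for a fixed small $\eta$ and all large $n$. As $U$ is a constant multiple of $p^n/n^2$, Theorem 1 follows.

### 5.3 How Rare Atoms Are

The exponent of $n$ in Theorem 1 is optimal.

**Theorem 2.** *For every prime $p\ge5$, we have $A_p(n)=p^n\,n^{-2+o(1)}$.*

## 6 Switch Sets in an Arbitrary Base

**Corollary 1.** *The set $\Gamma_b$ is finitely generated if and only if $b$ is not a power of a prime $p\ge5$. The same holds if inverters $x\mapsto1-x$ are allowed.*

The positive half is due to Skhirtladze and Kolpakov, and we include a short proof for completeness. The negative half is the conjecture. It also extends the impossibility result of [6] from primes to prime powers: the uniform switch set fails for $b=25,49,121,125,\dots$

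## 7 Future Work

### 7.1 Beyond Series and Parallel Connections

A XOR gate multiplies the quantities $1-2x$. Adding it would require control of the divisors of $a$, $N-a$ and $N-2a$ together. Our argument does not cover this gate, nor networks with bridges.

### 7.2 Beyond Large Depths

Theorem 1 gives no explicit threshold for $n$. We do not know whether atoms exist at every depth.

## 8 Conclusion

In a prime base, a target probability determines the total depth of the switches in any circuit for it. This reduces finite generation to the question of whether only finitely many states have no action. For $p\ge5$ we found $p^nn^{-2+o(1)}$ such states at depth $n$. This proves Skhirtladze's conjecture and completes the classification of the bases that a finite set of switches can serve.

## A Proofs

### A.1 Proposition 1: Depth Information in a Target

If $p$ divides neither $a$ nor $a'$, it does not divide $aa'$. Hence depths add under multiplication. The states $x$ and $1-x$ have the same depth, so depths add under parallel actions too.

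An atom is not the output of either operation, so it lies in $\langle G\rangle$ only if it lies in $G$. Conversely, suppose that $G$ contains every atom. Any other state has an action, which leads to two states of smaller depth. Induction on the depth gives $\langle G\rangle=\Gamma_p$. ∎

### A.2 Proposition 2: Phases of a Factorization

Since $\ell>p^{n-1}$, the states $\ell/N$ and $1-\ell/N=2m/N$ have depth $n$. By Proposition 1, a factor of either state has depth at most $n-1$, hence a numerator below $p^{n-1}$. The prime $\ell$ cannot divide such a numerator, so $\ell/N$ is not a product.

Therefore $2m/N$ is a product. As $m$ is odd, we can write
$$\frac{2m}N=\frac d{p^i}\cdot\frac{2d'}{p^{n-i}},\qquad m=dd'.$$
Each factor is smaller than 1, and hence larger than $2m/N>p^{-w}$. Thus $t(d)\in(-w,0)$ and $t(d')\in(-w-\lambda,-\lambda)$.

Finally $p^{1-w}=p-1-\eta>2$, so $w+\lambda<1$ and $0\notin B$. Hence $d,d'>1$. ∎

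### A.3 Proposition 3: The Sieve Inequality

Let $m=(N-\ell)/2$ be counted by $S_0$. For large $n$ it is odd. Suppose that $\ell/N$ is not an atom and that $m$ does not contribute to $S_1$.

Write $m=q_1\cdots q_k$ with $z\le q_1\le\dots\le q_k$. We have $k\ge2$ by Proposition 2, and $k\le7$ because $m<z^8$. Put $e=m/q_k$.

Since $m<N$, the vector $(\alpha(q_1),\dots,\alpha(q_{k-1}))$ lies in $R_k$. Condition (a) holds because $m$ does not contribute to $S_1$. In the factorization $m=dd'$ of Proposition 2, one factor is a multiple of $q_k$, so the other divides $e$. This gives (b).

Thus $e\in\mathcal D$, and the prime $\ell=N-2eq_k>N^{1/4}$ is counted by $S_2$. Distinct values of $m$ give distinct values of $\ell$, and the inequality follows. ∎

### A.4 Proposition 4: The Three Estimates

We use the following special cases of two published theorems.

**Linear sieve** (Jurkat–Richert, in the form of [11]). Fix a multiplicative function $g$ with $0\le g(q)\le1/2$ for all primes, and $g(q)=1/(q-1)$ for all large primes. Suppose that, for squarefree $d$, the number of multiples of $d$ in $\mathcal C$ is $g(d)X+\rho_d$. Put
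$$V(y)=\prod_{q<y}(1-g(q)),\qquad s=\frac{\log D}{\log y}.$$
Let $E$ be the sum of $|\rho_d|$ over squarefree $d<D$ whose prime factors are all below $y$. Then
$$S(\mathcal C,y)\le XV(y)\Big(\frac{2\exp\gamma}{s}+o(1)\Big)+E\qquad(1\le s\le3),$$
$$S(\mathcal C,y)\ge XV(y)\Big(\frac{2\exp(\gamma)\log(s-1)}{s}-o(1)\Big)-E\qquad(2\le s\le4).$$
The terms $o(1)$ tend to zero as $D\to\infty$, uniformly in $\mathcal C$ and $s$.

**Mean value theorem** (Pan and Ding, see [12, Chapter 8]). There is a constant $L$ with the following property. Uniformly over sets $\mathcal E$ of positive integers at most $N^{7/8}$, intervals $H\subseteq[N/p,N]$, and reduced residue classes $c_d \bmod d$,
$$\sum_{d\le \sqrt N/\log^LN}\ \Bigg|\sum_{\substack{e\in\mathcal E\\(e,d)=1}}\Big(\#\{r: er\in H,\ er\equiv c_d \bmod d\}-\frac1{\varphi(d)}\int_{H/e}\frac{dv}{\log v}\Big)\Bigg|\ll\frac N{\log^3N}.$$
For $\mathcal E=\{1\}$ this is the Bombieri–Vinogradov theorem. The right side is $o(U)$. We set $D=\sqrt N/(2\log^LN)$.

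**Phases of primes.** For fixed $0\le u<v\le1$, the prime number theorem with its classical error term gives
$$\sum_{p^{j+u}\le q<p^{j+v}}\frac1q=\log\frac{j+v}{j+u}+O(j^{-2})=\frac{v-u}j+O(j^{-2}).\tag{2}$$
Let $\nu_n$ be the measure on $[1/8,1/2]\times\mathbb T$ with mass $1/q$ at each point $(\alpha(q),t(q))$. Summing (2) over $j$ shows that $\nu_n$ converges weakly to $\alpha^{-1}d\alpha\,dt$. Its finite product powers then converge too. We may therefore pass to the limit in the integral of any bounded function whose discontinuities have Lebesgue measure zero.

**The term $S_0$.** No element of $\mathcal A$ is divisible by $p$. For $p\nmid d$, the condition $d\mid m$ means $\ell\equiv N \bmod 2d$, which is a reduced class. So we take
$$X=\int_I\frac{dv}{\log v},\qquad g(2)=\tfrac12,\qquad g(p)=0,\qquad g(q)=\frac1{q-1}\ \text{ otherwise}.$$
Then $g(d)=1/\varphi(2d)$ for squarefree $d$ prime to $p$, and $E=o(U)$ by Bombieri–Vinogradov. By (1),
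$$XV(z)\sim\frac{|I|}{\log N}\cdot\frac12\cdot\frac{8C\exp(-\gamma)}{\log N}=2\exp(-\gamma)\,U.$$
The lower bound sieve with $s=4-o(1)$ gives $S_0\ge(\log3-o(1))U$.

**The term $S_1$.** We sieve $\mathcal A_q$ with main term $X/(q-1)$, the same $g$, and level $D/q$. Here $s=4-8\alpha(q)-o(1)$ lies in $[1,3]$.

The remainders involve moduli $2qd<2D$. Each modulus occurs once, because $q$ is its only prime factor that is at least $z$. Their total is thus $o(U)$, and
$$\frac{S_1}U\le\sum_{\substack{z\le q<N^{1/3}\\t(q)\in B}}\frac1{q\,(1-2\alpha(q))}+o(1)=\beta\int_{1/8}^{1/3}\frac{d\alpha}{\alpha(1-2\alpha)}+o(1).$$
The integral equals $\log6$.

**The term $S_2$.** Let $H=\{(N-v)/2:v\in I\}$. This is an interval of length $|I|/2$ inside $[N/p,N]$. Put
$$X_e=\int_{H/e}\frac{dv}{\log v},\qquad X'=\sum_{e\in\mathcal D}X_e,\qquad \Sigma=\sum_{e\in\mathcal D}\frac1{e\,(1-\alpha(e))}.$$
Since $e\le N^{7/8}$, we have $X'=(1+o(1))\,|I|\,\Sigma/(2\log N)$.

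For large $n$, no element of $\mathcal B$ is divisible by 2 or $p$. For $d$ prime to $2p$, the condition $d\mid N-2er$ places $er$ in one reduced class modulo $d$. We therefore sieve $\mathcal B$ with main term $X'$, with $g(2)=g(p)=0$, and with $g(q)=1/(q-1)$ otherwise.

The mean value theorem bounds the remainders, except for the terms $X_e/\varphi(d)$ with $(e,d)>1$. In such a term, $e$ is a multiple of one of the at most four primes $q\ge z$ dividing $d$. As $X_e\le N/e$, these terms total $O(Nz^{-1}\log^2N)=o(U)$.

The upper bound sieve with $y=N^{1/4}$ and $s=2-o(1)$ now gives
$$S_2\le(1+o(1))\frac{4CX'}{\log N}+o(U)=(1+o(1))\,\Sigma\,U+o(U).$$

By the convergence of $\nu_n$,
$$\Sigma\longrightarrow\sum_{k=2}^7\int_{R_k}P_k\,\frac{d\alpha_1\cdots d\alpha_{k-1}}{\alpha_1\cdots\alpha_k}.$$
Here $P_k$ is the probability that independent uniform phases $t_1,\dots,t_{k-1}$ satisfy (a) and (b), given the sizes $\alpha_i$. We bound it outside null sets.

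- **$k=2$.** The conditions force $\alpha_1\ge1/3$ and $t_1\in B$. The contribution is $\beta\int_{1/3}^{1/2}\frac{d\alpha}{\alpha(1-\alpha)}=\beta\log2$.

- **$k=3$.** We have $\alpha_1<1/3$, so $t_1\notin B$. If $\alpha_2<1/3$, then $P_3=\kappa$. Otherwise $t_2\in B$ is also allowed, and $P_3=\kappa+\beta(1-\beta)$. The contribution is $\kappa M_3+\beta(1-\beta)M_3'$.

- **$k\ge4$.** We use only (a). Since $\alpha_2\le7/24<1/3$, we have $P_k\le(1-\beta)^2$. If also $\alpha_3<1/3$, then $P_k\le(1-\beta)^3$.

In the last case, $\alpha_3\ge1/3$ requires $k=4$. The simplex $\alpha_1,\alpha_2\ge1/8$, $\alpha_3,\alpha_4\ge1/3$ has volume $12^{-3}/6$, and the orderings $\alpha_1\le\alpha_2$ and $\alpha_3\le\alpha_4$ keep a quarter of it. On this simplex, $1/(\alpha_1\cdots\alpha_4)\le576$. The region therefore contributes at most $1/72$ to $M_4$. The total for $k\ge4$ is at most $(1-\beta)^3M_{\ge4}+\beta(1-\beta)^2/72$.

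Adding the three cases gives $\Sigma\le\mu+o(1)$. ∎

### A.5 Proposition 5: The Numerical Inequality

**The integrals $M_2$, $M_3$ and $M_3'$.** We have $M_2=\log7$. Write $\mathrm{Li}_2(x)=\sum_{j\ge1}x^j/j^2$. Integrating in $\alpha_2$ and substituting $v=(1-\alpha_1)/\alpha_1$ gives
$$M_3=\int_2^7\frac{\log(v-1)}v\,dv=\tfrac12\log^27+\mathrm{Li}_2(\tfrac17)-\frac{\pi^2}{12}=1.21912\ldots$$
In the same way,
$$M_3'=\int_2^7\log\Big(\frac{2v-1}{v+1}\Big)\frac{dv}v=\Big[\log2\,\log v+\mathrm{Li}_2\big(\tfrac1{2v}\big)-\mathrm{Li}_2\big(-\tfrac1v\big)\Big]_2^7=0.36308\ldots$$

**The sum $M_{\ge4}$.** Define $M_k(u)$ like $M_k$, with $1/u$ in place of $1/8$, and let $M(u)=1+\sum_{k\ge2}M_k(u)$. Then $M=1$ on $[1,2]$. The same substitution, after dividing $\alpha_2,\dots,\alpha_k$ by $1-\alpha_1$, gives Buchstab's equation
$$M(u)=1+\int_1^{u-1}M(v)\frac{dv}v\qquad(u\ge2).$$

Let $\theta=0.56714\ldots$ solve $\log\theta=-\theta$. Applying $\log x\le x-1$ at $x=\theta(u-1)$ gives $M(u)=1+\log(u-1)\le\theta u$ on $[2,3]$. For $u\ge3$ we have $M(u)=M(3)+\int_2^{u-1}M(v)\,dv/v$, so induction extends $M(u)\le\theta u$ to all $u\ge2$. Also
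$$M(4)=1+\log3+\tfrac12\log^23+\mathrm{Li}_2(\tfrac13)-\frac{\pi^2}{12}<2.2459.$$
Hence $M(8)\le M(4)+4\theta<4.5147$, and
$$M_{\ge4}=M(8)-1-\log7-M_3<0.35.$$

Both $\beta$ and $\kappa$ are continuous in $\eta$. It thus suffices to prove the strict inequality at $\eta=0$, where $w=\log_p\frac p{p-1}$.

**The case $p\ge7$.** Here $\kappa\le\beta\le2\log_7(7/6)<0.16$. Therefore
$$\beta\log6+\mu\le\beta\big(\log12+M_3+M_3'+\tfrac1{72}\big)+M_{\ge4}<0.16\cdot4.09+0.35<1.01.$$

**The case $p=5$.** Here $w=1-2\lambda=0.138646\ldots$, so $B$ is the disjoint union of the arcs
$$B_1=(-w,0),\qquad B_2=\big(\tfrac12-\tfrac w2,\ \tfrac12+\tfrac w2\big).$$
Thus $\beta=2w=0.27729\ldots$

On each of the four squares $B_i\times B_j$, the sum $t_1+t_2$ lies in $B$ on exactly half of the area. On that half it lies in $B_1$ if $i=j$, and in $B_2$ otherwise. So $t_1$, $t_2$ and $t_1+t_2$ all lie in $B$ with probability $2w^2=\beta^2/2$. These three variables are pairwise independent, and inclusion-exclusion gives
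$$\kappa=\beta-2\beta^2+\tfrac12\beta^2<0.162.$$
The terms of $\beta\log6+\mu$ are bounded as follows.

| Term | Upper bound |
|---|---|
| $\beta\log12$ | 0.6891 |
| $\kappa M_3$ | 0.1976 |
| $\beta(1-\beta)M_3'$ | 0.0728 |
| $(1-\beta)^3M_{\ge4}$ | 0.1322 |
| $\beta(1-\beta)^2/72$ | 0.0021 |

Their sum is $1.0938<1.094$. ∎

### A.6 Theorem 2: The Upper Bound

The lower bound is Theorem 1. For the upper bound, let $w=\log_p\frac p{p-1}$ and $W=(-w,0)\subset\mathbb T$. Fix $0<\varepsilon<1$.

**Atoms avoid $W$.** Let $x=a/N$ be an atom of depth $n$. A state $u<1/p$ is the product of $1/p$ and $pu$. Hence $x$ and $1-x$ both lie in $[1/p,1-1/p]$.

Suppose that $d\mid a$ and $t(d)\in W$. Then $x\le1-1/p<d/p^i<1$ for some $i$, so $x$ is the product of the states $d/p^i$ and $(a/d)/p^{n-i}$. This is impossible. The same applies to $1-x$, so no divisor of $a$ or $N-a$ has its phase in $W$.

**Few prime factors have a typical phase.** Only finitely many points of $\mathbb T$ have order at most $1/w$. Removing small open arcs around them leaves a finite union of closed arcs $K$, of measure at least $1-\varepsilon$.

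For $t\in K$, the positive multiples of $t$ are dense in $\mathbb T$ or form a subgroup of order greater than $1/w$. So $jt\in W$ for some $j\ge1$. As $W$ is open, $t$ has a neighbourhood in which every sum of $j$ points lies in $W$.

Cover $K$ by finitely many such neighbourhoods, and let $h$ be the sum of the corresponding integers $j$. By the pigeonhole principle, an integer with $h$ distinct prime factors of phase in $K$ has a divisor of phase in $W$. Hence $a$ and $N-a$ each have fewer than $h$ such factors.

**Counting.** Let $\mathcal Q$ be the set of primes $q$ with $p<q<N^{1/(4h)}$ and $t(q)\in K$. By (2),
$$\sum_{q\in\mathcal Q}\frac1q=|K|\log n+O(1).$$
Let $d$ and $e$ be the products of the primes of $\mathcal Q$ dividing $a$ and $N-a$, respectively. They are coprime, and $de\le\sqrt N$.

Given $d$ and $e$, the integer $a$ lies in one class modulo $de$ and avoids two classes modulo every other prime of $\mathcal Q$. Brun's upper bound [13, Theorem 2.2] says that removing two classes modulo each prime of a set of odd primes below $Y$ leaves $O(Y\prod(1-2/q))$ of any $Y$ consecutive integers. Applied along the progression, it leaves
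$$O\Big(\frac N{de}\,n^{-2|K|}\Big)$$
values of $a$. The fewer than $2h$ primes dividing $de$ change only the constant.

The sum of $1/(de)$ over all possible pairs is $O((\log n)^{2h})$. Therefore
$$A_p(n)\ll_{p,\varepsilon}N\,n^{-2+2\varepsilon}(\log n)^{2h}.$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.7 Corollary 1: Classification of Bases

**Powers of a prime $p\ge5$.** Here $\Gamma_b=\Gamma_p$. By Theorem 1, for any finite $G$ there is an atom $x$ with $x,1-x\notin G$. Since $1-x$ is also an atom, the set $\Gamma_p\setminus\{x,1-x\}$ is closed under series connection, parallel connection and inversion. It contains $G$, so $x$ is not generated.

In the remaining cases we choose $G$ closed under $x\mapsto1-x$. Exchanging series and parallel connections shows that $\langle G\rangle$ is then closed under this map too. We may thus replace a target $x\notin G$ by $1-x$. We argue by induction on its reduced denominator.

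**Powers of 2.** Take $G=\{1/2\}$. We may assume $x<1/2$, and then $x=\frac12\cdot2x$.

**Powers of 3.** Take $G=\{1/3,2/3\}$. We may assume that the numerator of $x$ is even. If $x<2/3$, write $x=\frac23\cdot\frac{3x}2$. Otherwise write $1-x=\frac13\cdot3(1-x)$.

**Several prime factors.** For each prime $q\mid b$, choose another prime $r\mid b$. Since $\log r/\log q$ is irrational, there are positive integers $i_q,j_q$ with $s_q=r^{j_q}/q^{i_q}\in(1/2,1)$.

Let $G$ consist of the numbers $s_q$ and $1-s_q$, together with the finitely many elements of $\Gamma_b$ whose reduced denominator is divisible by no $q^{i_q}$.

Take $x\notin G$, and assume $x\le1/2$. Its denominator $Q$ is divisible by some $q^{i_q}$. Then $x=s_q\cdot(x/s_q)$, and $x/s_q\in\Gamma_b$ has denominator at most $s_qQ<Q$. ∎
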